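\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Assu}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Limits to the Significance of Structural Break Tests\\ for Time Dependent Spherical Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

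\begin{document}
\maketitle

\begin{abstract}
We ask how small the level of a structural break test can be, if the level must hold for all isotropic and stationary Gaussian fields on the sphere and the test must keep a fixed power. The data are $N$ observations of a fixed window of multipoles. The alternatives are those of Caponera, Marinucci and Vidotto, with Gaussian noise and positive spectral densities. For an abrupt change of fixed size, minus the logarithm of the smallest level is of order $\sqrt N$, so that no statistic with uniformly sub-Gaussian null tails can diverge faster than $N^{1/4}$. We bound the leading constant by an explicit function of the break location, prove that the bound becomes exact in the limit of high multipoles, and reach at least $86\%$ of it on every window with a tuning-free statistic. For a trend $t^\alpha$, the order is $N^{(2\alpha+1)/(2\alpha+2)}$ if $\alpha$ is not an integer, and at most $\log N$ if it is. When the null also contains non-Gaussian fields, the smallest level against a fixed abrupt change is of order $N^{-1}$, $N^{-2}$ or $N^{-5/2}$, according to the symmetry of the change.
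\end{abstract}

\tableofcontents

\section{Introduction}

Global temperature records, like many other data sets in the Earth sciences, can be modelled as a random field on the sphere that is observed repeatedly in time. Change point methods for such fields are recent; see for instance \cite{CMV,SL,SCB}. We start from the multi-scale CUSUM test of Caponera, Marinucci and Vidotto \cite{CMV}, and ask how far the rates proved there can be improved by any procedure.

Recall that a field $\{T(x,t),\ (x,t)\in\mathbb S^2\times\Z\}$ can be expanded in real spherical harmonics \cite{MP},
\[
T(x,t)=\sum_{\ell\ge0}\sum_{m=-\ell}^{\ell}\beta_{\ell m}(t)Y_{\ell m}(x).
\]
In \cite{CMV} the coefficients in a fixed window of multipoles are centered, added, and cumulated over $t\le N$. They are then studentized with a long-run variance estimator of bandwidth $q_N=o(\sqrt N)$. Under isotropy and stationarity, the resulting process $A_N$ converges to a Brownian bridge. Under an abrupt change or a trend $t^\alpha$ whose leading coefficients do not sum to zero, $\sup|A_N|$ grows at least like $\sqrt{N/q_N}$. Read against the limit law, this gives a $p$-value below $\exp(-cN/q_N)$.

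A rate of divergence cannot be optimal in itself, since any statistic can be raised to a power. The intrinsic quantity is the smallest level, valid over the whole null hypothesis, at which the alternative can still be detected. We call minus its logarithm the \emph{evidence}. The null of \cite{CMV} puts no bound on the time scale of the dependence, so the evidence measures how well a slowly varying stationary field can imitate the change.

A heuristic calculation suggests what to expect for Gaussian fields. Try to imitate a shift of size $\delta$ in unit white noise by adding a random walk which overtakes the noise at time scale $h$. In Kullback--Leibler terms, one pays about $\delta^2h$ because the shift is abrupt, and about $N/h$ because the walk is absent from the rest of the record. Isotropy multiplies the second cost by $2\ell+1$, since all coefficients at multipole $\ell$ must have the same covariance. The best $h$ gives a cost of order $\delta\sqrt{(2\ell+1)N}$.

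Theorem \ref{thm:break} confirms this order and finds the exact asymptotic divergence from the Gaussian null. The imitation that attains it also contains a periodic component, whose period is just long enough to push the repetitions of the break out of the sample. As a result, a break in the middle of the record is the easiest one to imitate. Theorem \ref{thm:trend} treats trends $t^{\alpha_\ell}$ whose exponent varies with the multipole, as in \cite{CMV}. There the evidence is governed by the largest \emph{non-integer} exponent. Theorem \ref{thm:full} drops Gaussianity from the null; the evidence for a fixed break is then logarithmic, with a constant determined by an orbit of $SO(3)$.

The closest earlier work is that of P\"otscher and Preinerstorfer \cite{PP18,PP19}. For a fixed sample size, they study when the size of autocorrelation robust tests can be controlled over all stationary Gaussian errors, and they show that this fails for many tests of polynomial trends. Our integer case uses their mechanism of spectral mass concentrating at the origin. That breaks can be confused with persistence is well known; see \cite{BHKS,BM,Mu}. A random walk as a competitor to a break, and the geometric weights which it leads to, appear in \cite{RRRF}. Detection boundaries for a specified covariance structure are obtained in \cite{EMPW,KSN}, and a Chernoff--Stein lemma for two fixed stationary Gaussian laws in \cite{AFI}. These works do not give the decay of the smallest level over the unrestricted stationary null. To our knowledge, the orders and constants below are new even for a single time series.

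\section{Model}

We fix a window $\cL=\{\underline\ell,\dots,\overline\ell\}$ and write $\beta_\ell(t)=(\beta_{\ell m}(t))_{|m|\le\ell}\in\R^{2\ell+1}$. The data are $\{\beta_\ell(t):\ell\in\cL,\ 1\le t\le N\}$. Limits are taken as $N\to\infty$. Unless stated otherwise, constants may depend on the window and on the fixed parameters of the alternative.

\subsection{The null hypothesis}

We use the null hypothesis of \cite{CMV}, together with its standing assumptions.

\begin{Assu}[Null hypothesis $H_0$]\label{H0}
We have $T(x,t)=\mu(x)+Z(x,t)$, where $\mu\in L^2(\mathbb S^2)$ is deterministic and $Z$ is centered, of finite variance, strictly isotropic and strictly stationary. The joint cumulants of every order of the coefficients $a_{\ell m}(t)$ of $Z$, $\ell\in\cL$, are absolutely summable over the time lags. Their spectral densities satisfy $f_\ell(0)>0$.
\end{Assu}

Let $\cP_N$ be the set of laws of the data under Assumption \ref{H0}, and $\cG_N$ the subset arising from Gaussian fields. Under a law in $\cG_N$, the series $\beta_{\ell m}(\cdot)$ are independent and have constant means. Their covariance is a positive definite Toeplitz matrix which does not depend on $m$. Conversely, every such law belongs to $\cG_N$, because every positive definite Toeplitz matrix is the covariance matrix of a causal autoregression; see \cite[Remark 3.1]{PP18}.

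\subsection{The test statistic}

Our impossibility results concern all tests. Most of the matching results use the following statistic.

\begin{Def}[Filtered coefficients]
For $\ell\in\cL$ and integers $1\le h,p\le N$, consider the two series
\begin{align}
Y_t&=\frac1p\sum_{j=0}^{p-1}\beta_\ell(t+j)-\frac{\sum_{j=1}^pe^{-j/h}\beta_\ell(t-j)}{\sum_{j=1}^pe^{-j/h}},\label{filter1}\\
Y_t&=\frac1h\sum_{i=0}^{h-1}\sum_{j=0}^p(-1)^{p-j}\binom pj\beta_\ell(t+jh+i).\label{filter2}
\end{align}
Each can be computed from the data for $t$ in an interval $[t_-,t_+]$, which may be empty.
\end{Def}

\begin{Def}[The statistic]
Let $R_\ell$ be the maximum of $1$ and of the ratios
\[
\frac{(t_+-t+1)\,\|Y_t\|^2}{\sum_{u=t}^{t_+}\|Y_u\|^2},
\]
taken over all the series above, all $t\in[t_-,t_+]$, and both the data and their time reversal. There are at most $4N^3$ such ratios. Set
\[
S_N=\sum_{\ell\in\cL}\Big\{\frac{2\ell+1}2\,(R_\ell-1-\log R_\ell)-\log(4N^3)\Big\}.
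\]
\end{Def}

The statistic has no tuning parameter. It does not depend on the stationary mean $\mu$ or on the choice of coordinates on the sphere.

\subsection{The alternative hypothesis}

\begin{Assu}[Alternative hypothesis $H_1$]\label{H1}
The law $Q_N$ of the data is given by
\[
\beta_\ell(t)=\mu_{\ell;0}+\mu_{\ell;1}N^{\alpha_\ell}g_\ell(t/N)+a_\ell(t),\qquad\ell\in\cL .
\]
Here $a_\ell(t)$ are the coefficients of a fixed Gaussian field $Z$ as in Assumption \ref{H0}, with $f_\ell>0$ on $[-\pi,\pi]$. The vectors $\mu_{\ell;0},\mu_{\ell;1}\in\R^{2\ell+1}$ are fixed, and not all $\mu_{\ell;1}$ vanish. We consider two cases:
\begin{itemize}
\item[(A)] \emph{abrupt change:} $\alpha_\ell=\alpha\in(-1/2,1/2)$ and $g_\ell(u)=\one_{\{u\ge\eta\}}$, with $\eta\in(0,1)$;
\item[(T)] \emph{deterministic trend:} $\alpha_\ell>0$ and $g_\ell(u)=u^{\alpha_\ell}$.
\end{itemize}
\end{Assu}

Case (A) with $\alpha=0$ and case (T) are the two globally consistent scenarios of \cite[Section 3.1]{CMV}. We measure the change at multipole $\ell$ by
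\[
\theta_\ell=\|\mu_{\ell;1}\|\big/\sqrt{2\pi f_\ell(0)}.
\]

\begin{Def}[Evidence]
Fix a power $\pi_0\in(0,1)$. For $\mathcal H=\cG_N$ or $\mathcal H=\cP_N$, let
\[
\cE(\mathcal H)=-\log\,\inf\Big\{\sup_{P\in\mathcal H}\E_P\varphi\ :\ \E_{Q_N}\varphi\ge\pi_0\Big\},
\]
where $\varphi$ ranges over all randomized tests.
\end{Def}

The test may be designed with full knowledge of $Q_N$, so an upper bound on $\cE$ applies to every procedure. Clearly $\cE(\cP_N)\le\cE(\cG_N)$.

\section{Main Results}

We first record the behavior of $S_N$ under the Gaussian null.

\begin{Prop}\label{prop:null}
For every $N$ and every $P\in\cG_N$, the statistic $S_N$ is stochastically dominated by a sum of $|\cL|$ independent standard exponential variables.
\end{Prop}

For the abrupt change, put $\rho=\max(\eta,1-\eta)$, $b=\sqrt{|1-2\eta|}$, and
\[
c(\eta)=\frac14+\frac{(1+b^2)\arctan b}{2\pi b},\qquad\Theta=\sum_{\ell\in\cL}\sqrt{2\ell+1}\;\theta_\ell ,
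\]
with $c(1/2)=\frac14+\frac1{2\pi}$ by continuity. We write $\KL$ for the Kullback--Leibler divergence.

\begin{theorem}\label{thm:break}
Let Assumption \ref{H1}(A) hold.
\begin{itemize}
\item[(I)] We have
\[
\limsup\frac{\cE(\cG_N)}{N^{\alpha+1/2}}\ \le\ \lim\frac{\inf_{P\in\cG_N}\KL(Q_N\|P)}{N^{\alpha+1/2}}\ =\ c(\eta)\,\Theta .
\]
\item[(II)] Under $Q_N$, $S_N\ge\big(\tfrac12\sqrt\rho\,\Theta-o_\Prob(1)\big)N^{\alpha+1/2}$. Consequently
\[
\liminf\frac{\cE(\cG_N)}{N^{\alpha+1/2}}\ \ge\ \frac{\sqrt\rho}2\,\Theta\ \ge\ 0.86\,c(\eta)\,\Theta .
\]
\item[(III)] There is a sequence $\eps_\ell$, depending only on $\eta$ and tending to zero as $\ell\to\infty$, such that
\[
\liminf\frac{\cE(\cG_N)}{N^{\alpha+1/2}}\ \ge\ \sum_{\ell\in\cL}\big(c(\eta)-\eps_\ell\big)\sqrt{2\ell+1}\;\theta_\ell .
\]
\end{itemize}
\end{theorem}

Thus $c(\eta)$ is the exact constant of the evidence when first $N\to\infty$ and then $\underline\ell\to\infty$. The test used for (III) is randomized and depends on the alternative, whereas $S_N$ requires no knowledge of it.

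\begin{theorem}\label{thm:trend}
Let Assumption \ref{H1}(T) hold, and let $\mathcal J=\{\ell\in\cL:\theta_\ell>0,\ \alpha_\ell\notin\mathbb N\}$.
\begin{itemize}
\item[(I)] If $\mathcal J\neq\emptyset$, put $\alpha^*=\max_{\ell\in\mathcal J}\alpha_\ell$ and $\tau=\frac{2\alpha^*+1}{2\alpha^*+2}$. There is $K_0>0$ such that $Q_N(S_N\ge K_0N^\tau)\to1$. Moreover, $\liminf\cE(\cG_N)/N^\tau\ge K_0$ and
\[
\limsup\frac{\cE(\cG_N)}{N^{\tau}}\le
\frac{\big(\Gamma(1+\alpha^*)\,|\sin\pi\alpha^*|\big)^{1/(1+\alpha^*)}}{2\sin\frac{\pi}{2+2\alpha^*}}
\sum_{\ell:\,\alpha_\ell=\alpha^*}(2\ell+1)^{\tau}\,\theta_\ell^{1/(1+\alpha^*)} .
\]
\item[(II)] If $\mathcal J=\emptyset$, then $\cE(\cG_N)=O(\log N)$.
\end{itemize}
\end{theorem}

Finally, let $\mathfrak d$ be the dimension of the $SO(3)$-orbit of the pattern $\sum_{\ell\in\cL}\sum_m\mu_{\ell m;1}Y_{\ell m}$. Thus $\mathfrak d=0$ if the pattern is constant, $\mathfrak d=2$ if it is nonconstant and invariant under all rotations about some axis, and $\mathfrak d=3$ otherwise.

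\begin{theorem}\label{thm:full}
Under Assumption \ref{H1}(A) with $\alpha=0$,
\[
\cE(\cP_N)=\Big(1+\frac{\mathfrak d}2\Big)\log N+O(1).
\]
\end{theorem}

The test which attains this value uses the date and the pattern of the change. The three theorems are proved in Appendices \ref{app:break}, \ref{app:trend} and \ref{app:full}, after the preparations in Appendices \ref{app:tools} and \ref{app:construct}.

\begin{Rem}
These results do not contradict the limit theorem of \cite{CMV}, which concerns a fixed null field and fixed critical values. Our imitating fields change with $N$. Each of them, however, satisfies all the assumptions of that theorem.
\end{Rem}

\subsection{Three scenarios revisited}

The supremum of a Brownian bridge has a sub-Gaussian tail. Suppose that a statistic $B_N$ shares this property uniformly, that is, $P(B_N>x)\le Ce^{-cx^2}$ for all $x\ge0$, all $N$ and all $P\in\cG_N$. If $Q_N(B_N>r_N)\to1$, then the test $\{B_N>r_N\}$ shows that
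\[
r_N^2=O\big(1+\cE(\cG_N)\big).
\]
By Proposition \ref{prop:null}, $\sqrt{\max(S_N,0)}$ is such a statistic, and it attains this order in Theorem \ref{thm:break} and Theorem \ref{thm:trend}(I). We can therefore speak of the best rate among these statistics.

\paragraph{Deterministic trend.} For a common non-integer exponent $\alpha$, the best rate is $N^{(2\alpha+1)/(4\alpha+4)}$. With the bandwidth $q_N=[N^{1/3}]$ used in \cite{CMV}, the CUSUM rate is $N^{1/3}$. This is unattainable for $\alpha<1/2$, equals the best rate for $\alpha=1/2$, and can be improved for non-integer $\alpha>1/2$. For integer $\alpha$, no rate above $\sqrt{\log N}$ is possible. In particular, a multipole with trend $t^{0.2}$ eventually carries more evidence than one with trend $t^2$.

\paragraph{Abrupt change.} For a break of fixed size, the best rate is $N^{1/4}$. This is the value of $\sqrt{N/q_N}$ at the excluded endpoint $q_N=\sqrt N$. For every admissible bandwidth, the Brownian bridge approximation therefore overstates the order of the evidence.

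\paragraph{Shrinking change.} For a break of size $N^\alpha$ with $-1/2<\alpha<0$, the best rate is $N^{\alpha/2+1/4}$, the square root of the rate $N^{\alpha+1/2}$ that appears in \cite[Theorem 2]{CMV}. Uniform validity thus halves the exponent, but preserves consistency throughout this range.

\section{Numerical Values of the Constants}

The table below evaluates the two constants of Theorem \ref{thm:break} from their formulas.
\begin{center}
\begin{tabular}{l|cccc}
$\min(\eta,1-\eta)$ & $0.5$ & $0.25$ & $0.1$ & $\to0$\\ \hline
$\sqrt\rho/2$, guaranteed by $S_N$ & $0.354$ & $0.433$ & $0.474$ & $0.5$\\
$c(\eta)$, the upper bound & $0.409$ & $0.458$ & $0.484$ & $0.5$
\end{tabular}
\end{center}
For a fixed multipole, we have not determined where the constant of the evidence lies between the two rows. For trends, we have determined the order but not the constant when the exponent is not an integer, and only an upper bound when it is.

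\appendix

\section{On Gaussian Ratios and Likelihoods}\label{app:tools}

Distinct multipoles are independent under $Q_N$ and under every law in $\cG_N$. In Appendices \ref{app:tools}--\ref{app:trend} we therefore mostly consider one multipole with $\theta_\ell>0$, drop the index $\ell$, and put $d=2\ell+1$.

Neither $\cG_N$ nor $S_N$ is affected if we subtract $\mu_{\ell;0}$, rescale, or change the orthonormal basis of $\R^d$. So we may assume that, under $Q_N$, the data are independent Gaussian vectors $X_1,\dots,X_d\in\R^N$, with Toeplitz covariance $V$ of symbol $2\pi f$, where $2\pi f(0)=1$. The vector $X_1$ has mean $\mu=(\theta N^\alpha g(t/N))_{t\le N}$, and the others are centered. The spectrum of $V$ lies in a fixed compact subset of $(0,\infty)$.

For $x\in\R^N$, let $\nabla x$ be the sequence of differences of $x$, after extending $x$ by zero to $\Z$. By continuity, $|2\pi f(\lambda)-1|\le\eps+C_\eps|1-e^{i\lambda}|$ for every $\eps>0$. Parseval's identity and the formula $V^{-1/2}-I=-(V+V^{1/2})^{-1}(V-I)$ then give, for every $\eps>0$,
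\begin{equation}\label{slow}
\|(V-I)x\|+\|(V^{-1/2}-I)x\|\le\eps\|x\|+C_\eps\|\nabla x\| .
\end{equation}

\subsection{A ratio bound under the null}

The next lemma rests on the classical monotonicity of prediction errors.

\begin{Lem}\label{lem:ratio}
Let the $d$ coordinates of $Y_1,\dots,Y_M\in\R^d$ be independent centered Gaussian series with a common positive definite Toeplitz covariance $\Sigma$. Then, for $x\ge1$,
\[
\Prob\Big(M\|Y_1\|^2\ge x\sum_{t=1}^M\|Y_t\|^2\Big)\le\exp\Big\{-\frac d2(x-1-\log x)\Big\}.
\]
\end{Lem}

\begin{proof}
We may assume $1<x\le M$. The quantity $H=1-((I+u\Sigma)^{-1})_{11}$ increases continuously from $0$ to $1$ as $u$ runs over $(0,\infty)$. Choose $u$ so that $H=(x-1)/M$.

Under the covariance $I+u\Sigma$, the conditional variance of the first coordinate given all later ones is $1/(1-H)$. By stationarity, the conditional variance of any other coordinate given the later ones is at least as large. Hence $\det(I+u\Sigma)\ge(1-H)^{-M}\ge e^{x-1}$. By Markov's inequality, the probability is at most
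\[
\E\exp\Big\{\frac u2\Big(\frac Mx\|Y_1\|^2-\sum_t\|Y_t\|^2\Big)\Big\}
=\Big[\det(I+u\Sigma)\Big(1-\frac{MH}x\Big)\Big]^{-d/2}\le\Big(\frac{e^{x-1}}x\Big)^{-d/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:null}]
The filters \eqref{filter1} and \eqref{filter2} are nonzero and annihilate constants, so Lemma \ref{lem:ratio} applies to each ratio. By a union bound, each summand of $S_N$ exceeds $v\ge0$ with probability at most $e^{-v}$. The summands are independent.
\end{proof}

\subsection{From divergence to evidence}

For a positive semidefinite matrix $\Sigma$, put $\|y\|_\Sigma^2=\sup_x(2x^\top y-x^\top\Sigma x)$. This equals $y^\top\Sigma^{-1}y$ if $\Sigma$ is invertible. It does not increase when $y$ and $\Sigma$ are restricted to a subset of the coordinates, and
\begin{equation}\label{subadd}
\|y+y'\|^2_{\Sigma+\Sigma'}\le\|y\|^2_\Sigma+\|y'\|^2_{\Sigma'} .
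\end{equation}
Put also $\kappa(x)=\log(1+x)-x/(1+x)$ for $x\ge0$.

Call $P\in\cG_N$ \emph{augmented} if, at each multipole, the covariance is $V+\Sigma$ with $\Sigma$ positive semidefinite and Toeplitz, $X_1$ has a constant mean $c\one$, and $X_2,\dots,X_d$ are centered. At multipoles with $\theta_\ell=0$ we take $\Sigma=0$ and $c=0$.

\begin{Lem}\label{lem:stein}
For an augmented $P$, the divergence $\mathsf D=\KL(Q_N\|P)$ is the sum over the multipoles of
\begin{equation}\label{KL}
D=\frac d2\tr\kappa(V^{-1/2}\Sigma V^{-1/2})+\frac12\|\mu-c\one\|^2_{V+\Sigma},
\end{equation}
and $\cE(\cG_N)\le\mathsf D+2\sqrt{\mathsf D/\pi_0}+\log(2/\pi_0)$.
\end{Lem}

\begin{proof}
This is the usual converse argument in Stein's lemma. Let $B=V^{-1/2}\Sigma V^{-1/2}$ and $y=V^{-1/2}(\mu-c\one)$. Under $Q_N$, one multipole contributes to $\Lambda=\log(dQ_N/dP)$ the amount
\[
\frac d2\log\det(I+B)-\frac12\sum_{m=1}^dz_m^\top B(I+B)^{-1}z_m+z_1^\top(I+B)^{-1}y+\frac12y^\top(I+B)^{-1}y,
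\]
with independent standard Gaussian vectors $z_m$. Its mean is $D$. Its variance is
\[
\frac d2\tr\big[B^2(I+B)^{-2}\big]+\|(I+B)^{-1}y\|^2\le2D,
\]
because $\kappa(x)\ge\frac12x^2/(1+x)^2$. With $v=\mathsf D+2\sqrt{\mathsf D/\pi_0}$, Chebyshev's inequality gives $Q_N(\Lambda>v)\le\pi_0/2$. So every test of power at least $\pi_0$ has $\E_P\varphi\ge e^{-v}\E_{Q_N}[\varphi\one_{\{\Lambda\le v\}}]\ge e^{-v}\pi_0/2$.
\end{proof}

\section{Construction of the Imitating Stationary Fields}\label{app:construct}

We treat together the abrupt change and the trend with a non-integer exponent, writing $\mu_t=\delta\,G(t-k)$ with $G$ homogeneous of degree $a$.
\begin{itemize}
\item In case (A), take $a=0$, $G=\one_{[0,\infty)}$, $k=\lceil\eta N\rceil$ and $\delta=\theta N^\alpha$.
\item In case (T), take $a=\alpha_\ell$, $G(u)=(u_+^a+\cos(\pi a)u_-^a)/c_a$, $k=0$ and $\delta=\theta c_a$, where $c_a=\Gamma(1+a)|\sin\pi a|$. In this case set $\rho=1$.
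\end{itemize}
Away from the origin, the Fourier transform of $u_\pm^a$ is $\Gamma(1+a)(\pm i\omega)^{-a-1}$. Hence, in both cases, $|\widehat G(\omega)|=|\omega|^{-a-1}$ for $\omega\ne0$. Define
\[
h=(dN/\delta^2)^{1/(2a+2)},\qquad n=N/h,\qquad[\phi]_t=h^{-1/2}\phi\big((t-k)/h\big).
\]
Then $h,n\to\infty$ and $\mu=\sqrt{dn}\,[G]$, with
\begin{equation}\label{dn}
dn=(dN)^{\frac{2a+1}{2a+2}}\,\delta^{\frac1{a+1}} .
\end{equation}
For $\rho\in[1/2,1]$, introduce the continuous increasing function
\[
F_\rho(x)=\begin{cases}\log(1+x),&0\le x\le1,\\[2pt]
\rho\log\dfrac{2\rho-1+x}{\rho}+(1-\rho)\log2,&x>1.\end{cases}
\]
Note that $F_\rho\le F_1=\log(1+\cdot)$. In case (A), since $2\rho=1+b^2$,
\begin{equation}\label{intF}
\int_0^\infty F_\rho(\omega^{-2})\,d\omega=\int_0^\infty\frac{F_\rho'(x)}{\sqrt x}\,dx=\frac\pi2+\frac{2\rho}b\arctan b=2\pi c(\eta).
\end{equation}

\begin{Lem}\label{lem:construct}
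Let $D^*$ be the infimum of \eqref{KL} over $c$ and over positive semidefinite Toeplitz $\Sigma$. Then
\[
\limsup\frac{D^*}{dn}\le\frac1{2\pi}\int_0^\infty F_\rho(\omega^{-2a-2})\,d\omega .
\]
\end{Lem}

\begin{proof}
We split $G$ into a slowly varying part, which is cheap to imitate, and a localized part, which determines the constant.

\emph{Step 1: the splitting.} Let $\vartheta\in C_c^\infty(\R)$ be even, with $0\le\vartheta\le1$ and $\vartheta=1$ near $0$. For $W\ge1$, define $G_W$ by $\widehat G_W(\omega)=\vartheta(W\omega)\widehat G(\omega)$, and put $\phi=G-G_W$. The function $\widehat\phi$ is smooth, is homogeneous for large $|\omega|$, and satisfies $|\widehat\phi(\omega)|\le|\omega|^{-a-1}$. So $\phi$ is smooth away from $0$ and decreases rapidly at infinity, with all its derivatives. It is bounded, because $G_W$ is smooth. From $G_W(u)=W^aG_1(u/W)$ we obtain
\begin{equation}\label{GW}
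|G_W^{(j)}(u)|\le C_j(W+|u|)^{a-j},\qquad j\ge0,
\end{equation}
with $C_j$ independent of $W$.

\emph{Step 2: the slow part.} Fix $\eps>0$ and an integer $r>a+1/2$. Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$, and put $\widetilde G(u)=G_W(u)\zeta(u/n)$. Then $[\widetilde G]=[G_W]$ on $\{1,\dots,N\}$. For $n\ge W$, the function $\widetilde G$ also satisfies \eqref{GW}, so that
\[
\|\nabla^r[\widetilde G]\|^2_{\ell^2(\Z)}\le h^{-2r}\|\widetilde G^{(r)}\|^2_{L^2}\le Ch^{-2r}W^{2a+1-2r}.
\]
View $[\widetilde G]$ as a sequence on $\Z/5N\Z$. Consider the circulant matrix with eigenvalue $0$ on the constants and eigenvalue $(\eps/h)^{2r}|1-e^{i\lambda}|^{-2r}$ at each nonzero Fourier frequency $\lambda$. Let $\Sigma'$ be its restriction to $\{1,\dots,N\}$. By Parseval's identity, there is $c'\in\R$ with
\begin{equation}\label{slow1}
\big\|[G_W]-c'\one\big\|^2_{\Sigma'}\le C\eps^{-2r}W^{2a+1-2r}\le\eps,
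\end{equation}
where we now fix $W$ large enough for the last inequality. By eigenvalue interlacing,
\begin{equation}\label{slow2}
\log\det(I+V^{-1/2}\Sigma'V^{-1/2})\le2\sum_{j\ge1}\log\big(1+C(\eps n/j)^{2r}\big)\le C\eps n .
\end{equation}

\emph{Step 3: the covariance for the localized part.} Let $s_1,s_2\in C_c^\infty(\R)$ be even and nonnegative, with inverse Fourier transforms $\gamma_1,\gamma_2$. Put $s=s_1+s_2$ and $\gamma=\gamma_1+\gamma_2$. In case (A), fix $\rho'\in(\rho,1)$; in case (T), take $\rho'=1$ and $s_2=0$. With $L=\lceil\rho'N\rceil$, define
\[
\Sigma_{tt'}=\frac1h\gamma_1\Big(\frac{t-t'}h\Big)+\frac1h\sum_{j\in\Z}\gamma_2\Big(\frac{t-t'-jL}h\Big),\qquad t,t'\in\Z .
\]
By Poisson summation, this is a stationary covariance. Its second term is the periodic component. We use the same letter for its restriction to $\{1,\dots,N\}$.

Split $\{1,\dots,N\}$ into consecutive intervals of lengths $N-L$, $2L-N$ and $N-L$. Let $C_M(s)$ be the circulant of order $M$ with eigenvalues $s(2\pi jh/M)$, $-M/2<j\le M/2$. For large $h$, its entries are $h^{-1}\sum_j\gamma((t-t'-jM)/h)$. Compare $\Sigma$ with
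\[
\Sigma^0=\begin{pmatrix}C_{N-L}(s)&0&C_{N-L}(s_2)\\0&C_{2L-N}(s)&0\\C_{N-L}(s_2)&0&C_{N-L}(s)\end{pmatrix}.
\]
An entry of $\Sigma-\Sigma^0$ at distance $j$ from the nearest corner of its block is $O(h^{-1}(1+j/h)^{-2})$, and there are $O(1+j)$ such entries. Thus, in Frobenius norm, $\|\Sigma-\Sigma^0\|_F=O(1)$, while $\|\Sigma\|_F^2=O(n)$.

The sum of $\|\nabla x\|^2$ over the columns $x$ of $\Sigma$ is $O(nh^{-2}+h^{-1})=o(n)$. By \eqref{slow}, the matrix $B=V^{-1/2}\Sigma V^{-1/2}$ therefore satisfies $\|B-\Sigma^0\|_F=o(\sqrt n)$. Since $0\le\kappa'(x)\le x$, the Hoffman--Wielandt inequality gives
\[
|\tr\kappa(B)-\tr\kappa(\Sigma^0)|\le\|B-\Sigma^0\|_F\,(\|B\|_F+\|\Sigma^0\|_F)=o(n).
\]
The matrix $\Sigma^0$ is orthogonally similar to $C_{N-L}(s_1)\oplus C_{N-L}(s_1+2s_2)\oplus C_{2L-N}(s)$. By convergence of Riemann sums,
\begin{equation}\label{trace}
\frac{\tr\kappa(B)}n\to\frac1{2\pi}\int_\R\Big\{(1-\rho')\big[\kappa(s_1)+\kappa(s_1+2s_2)\big]+(2\rho'-1)\kappa(s)\Big\}d\omega .
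\end{equation}

\emph{Step 4: the cost of the localized part.} Let $\chi\in C_c^\infty(\R)$ be real, let $x=[\chi]\in\ell^2(\Z)$, and let $y$ be the restriction of $\Sigma x$ to $\{1,\dots,N\}$. Then
\[
\|y\|_\Sigma^2\le x^\top\Sigma x\to\frac1{2\pi}\int s|\widehat\chi|^2 .
\]
In case (A), the points $k+jL$ with $j\ne0$ lie at distance at least $(\rho'-\rho)N-1$ from $\{1,\dots,N\}$. The periodic repetitions therefore contribute $o(1)$ to $y$, and in both cases $\|y-[\gamma*\chi]\|\to0$ in $\R^N$.

The function $\phi-\gamma*\chi$ is bounded, rapidly decreasing and continuous away from $0$. So $e=[\phi-\gamma*\chi]\in\R^N$ satisfies $\|\nabla e\|\to0$ and $\limsup\|e\|\le\|\phi-\gamma*\chi\|_{L^2}$. By \eqref{slow} and \eqref{subadd},
\[
\limsup\|[\phi]\|^2_{V+\Sigma}\le\frac1{2\pi}\int\big(s|\widehat\chi|^2+|\widehat\phi-s\widehat\chi|^2\big).
\]
Letting $\widehat\chi\to\widehat\phi/(1+s)$ in $L^2$, we get
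\begin{equation}\label{quad}
\limsup\|[\phi]\|^2_{V+\Sigma}\le\frac1{2\pi}\int\frac{|\widehat\phi|^2}{1+s}.
\end{equation}

\emph{Step 5: the choice of the spectra.} In \eqref{KL}, use the matrix $\Sigma+\Sigma'$ and the constant $\sqrt{dn}\,c'$. For positive semidefinite $B,B'$ we have $\tr\kappa(B+B')\le\tr\kappa(B)+\log\det(I+B')$, because $\det(I+B+B')\le\det(I+B)\det(I+B')$ and $(I+B+B')^{-1}\le(I+B)^{-1}$. By \eqref{subadd} and \eqref{slow1}--\eqref{quad}, writing now $x=|\widehat\phi(\omega)|^2$,
\[
\limsup\frac{2D^*}{dn}\le C\eps+\frac1{2\pi}\int_\R\Big\{(1-\rho')\big[\kappa(s_1)+\kappa(s_1+2s_2)\big]+(2\rho'-1)\kappa(s)+\frac x{1+s}\Big\}d\omega .
\]
Where $x\le1$, and everywhere in case (T), take $s_1=x$ and $s_2=0$. The integrand is then $\log(1+x)$. Where $x>1$ in case (A), put $A=(2\rho'-1+x)/\rho'>2$ and take
\[
s_2=\sqrt{A^2-2A},\qquad s_1=A-1-s_2>0 .
\]
The numbers $1+s_1$ and $1+s_1+2s_2$ have sum and product both equal to $2A$. So the square bracket equals $\log(2A)-1$, and the integrand equals $\rho'\log A+(1-\rho')\log2$.

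In all cases the integrand is $F_{\rho'}(x)\le F_{\rho'}(|\omega|^{-2a-2})$. The chosen functions $s_1,s_2$ are even, nonnegative and square integrable, and the integral is continuous in $(s_1,s_2)$ for the $L^2$ norm. They can therefore be approximated by functions as in Step 3. Finally, let $\eps\to0$ and, in case (A), $\rho'\downarrow\rho$.
\end{proof}

\section{Proof of Theorem \ref{thm:break}}\label{app:break}

We keep the notation $k,\delta,h,n$ of case (A), so that $\delta^2h=dn=\sqrt d\,\theta N^{\alpha+1/2}$. Lemmas \ref{lem:stein} and \ref{lem:construct}, with \eqref{intF}, bound both upper limits in (I) by $c(\eta)\Theta$. We prove in turn (II), the lower bound on the divergence, and (III).

\subsection{Growth of $S_N$}

Let $Y_t$ be obtained from a filter $\psi$ with bounded $\ell^1$ norm and $\|\nabla\psi\|=o(\|\psi\|)$. By \eqref{slow}, each coordinate of $Y_t$ has variance $(1+o(1))\|\psi\|^2$ under $Q_N$. The filtered series has a covariance matrix of bounded operator norm, so the variance of $\sum_t\|Y_t\|^2$ is at most a constant times its mean. For a sum over $M$ consecutive times with $M\|\psi\|^2\to\infty$, it follows that
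\begin{equation}\label{energy}
\sum_t\|Y_t\|^2=(1+o_\Prob(1))\Big(\sum_t\|\E Y_t\|^2+dM\|\psi\|^2\Big).
\end{equation}

Reversing time if necessary, assume that the longer segment follows the break. Use the filter \eqref{filter1} with an integer scale $h_0\sim\sqrt{\rho dN}/\delta$ and with $p=\lfloor\sqrt{h_0N}\rfloor$, starting at $t=k$. Then $h_0\ll p\ll N$, so that $M\sim\rho N$, $\|\psi\|^2\sim1/(2h_0)$ and $\|\nabla\psi\|=O(1/h_0)$.

We have $\|\E Y_k\|=\delta$ and $\|\E Y_{k+i}\|\le\delta e^{-i/h_0}$ for $i\ge0$. Since $\delta^2h_0\to\infty$, also $\|Y_k\|=(1+o_\Prob(1))\delta$. By \eqref{energy},
\[
R_\ell\ge(1-o_\Prob(1))\frac{M\delta^2}{\delta^2h_0/2+dM/(2h_0)}=(1-o_\Prob(1))\,\delta\sqrt{\rho N/d}.
\]
Every summand of $S_N$ is at least $-\log(4N^3)$, so the bound on $S_N$ follows. By Proposition \ref{prop:null}, the test $\{S_N>v\}$ has level at most $e^{-(1-o(1))v}$ as $v\to\infty$, which gives the bound on $\cE(\cG_N)$.

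Finally, on $[0,1]$ we have $(1+b^2)\arctan b\le b(1+2b^2/3)$ and $\sqrt{1+b^2}\ge1+0.4\,b^2$. Hence $c(\eta)\le0.41(1+0.4\,b^2)$ and $\sqrt\rho/2\ge0.353(1+0.4\,b^2)$, which completes (II).

\subsection{The divergence from the null}\label{sec:div}

We reduce the data to local cosine coefficients, a device familiar from \cite{MW}. We do so on several shifted grids. A stationary law looks the same on all of them, while the break does not.

Fix an integer $K\ge2$ and put $q=\lfloor h/\sqrt K\rfloor$. Divide time into \emph{cells} $\{k+iq,\dots,k+(i+1)q-1\}$, $i\in\Z$. For $s\in\{0,\dots,K-1\}$, group the cells into \emph{blocks} of $K$ consecutive cells, so that one block has exactly $s$ cells before $k$ and $K-s$ cells from $k$ on. Keep this \emph{break block}, together with the $J_-$ blocks before it and the $J_+$ blocks after it, where
\[
J_-=\lfloor k/(Kq)\rfloor-1,\qquad J_+=\lfloor(N-k)/(Kq)\rfloor-1 .
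\]
All these blocks lie in $\{1,\dots,N\}$. Put $J=J_-+J_++1$ and $J^*=1+\max(J_-,J_+)$. Then $J\sim n/\sqrt K$ and $\rho_N:=J^*/J\to\rho$.

In each block, form the $K$ cell sums divided by $\sqrt q$, and take their coordinates along the orthonormal vectors
\[
v_j(i)=\sqrt{2/K}\,\cos\big(\pi j(i-\tfrac12)/K\big),\qquad j=1,\dots,K-1 .
\]
This defines a matrix $\Pi_s$ with $p=J(K-1)$ orthonormal rows, which annihilates constants. With auxiliary independent standard Gaussian vectors $w_m$, set
\[
X_m^{(s)}=\sqrt{1-1/K}\;\Pi_sX_m+K^{-1/2}w_m,\qquad m=1,\dots,d .
\]

Under $P\in\cG_N$, these vectors are independent $\mathcal N(0,\Omega)$. The matrix $\Omega$ is block Toeplitz, satisfies $\Omega\ge I/K$, and \emph{does not depend on $s$}. By time reversibility, it is unchanged if we reverse the order of the blocks and multiply the $j$th coordinate of each block by $(-1)^j$.

Under $Q_N$, their covariance is $I+o(1)$ in operator norm. This follows from \eqref{slow}, since a vector $x$ which is constant on cells has $\|\nabla x\|^2\le4\|x\|^2/q$. Only $X_1^{(s)}$ can have a nonzero mean $\nu_s$. This mean is supported on the break block, where its coordinates are
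\[
\nu_{s,j}=-\delta\sqrt{(1-1/K)q}\,\sqrt{\frac2K}\;\frac{\sin(\pi js/K)}{2\sin(\pi j/2K)} .
\]
By orthogonality of the sines, $K^{-1}\sum_s\nu_s\nu_s^\top$ is diagonal. Write its entries on the break block as $dJx_j$. Since $\delta^2q\sim dJ$,
\begin{equation}\label{xj}
x_j\to\frac{1-1/K}{4K\sin^2(\pi j/2K)}\ge\frac{K-1}{\pi^2j^2}.
\end{equation}
Define
\[
D_s(\Omega)=\frac d2\big(\log\det\Omega+\tr\Omega^{-1}-p\big)+\frac12\nu_s^\top\Omega^{-1}\nu_s .
\]

\begin{Lem}\label{lem:average}
For every $\Omega$ arising from a law in $\cG_N$,
\[
\frac1K\sum_{s=0}^{K-1}D_s(\Omega)\ge\frac{dJ}2\sum_{j=1}^{K-1}F_{\rho_N}(x_j).
\]
\end{Lem}

\begin{proof}
Consider $i$ consecutive blocks under $\mathcal N(0,\Omega)$. Let $1/u_j(i)$ be the conditional variance of the $j$th coordinate of the last block, given all other coordinates of these $i$ blocks. The sequence $u_j(i)$ is nondecreasing in $i$. By reversibility, we get the same value if we use the first block instead of the last.

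The conditional covariance of block $i$, given blocks $1,\dots,i-1$, has an inverse with diagonal entries $u_j(i)$. The chain rule and Hadamard's inequality give
\[
\log\det\Omega\ge-\sum_{i,j}\log u_j(i).
\]
Conditioning only on blocks $1,\dots,i$, or only on blocks $i,\dots,J$, shows that the diagonal entry of $\Omega^{-1}$ at coordinate $j$ of block $i$ is at least $u_j(i\vee(J+1-i))$. For the break block this index is $J^*$. It therefore suffices to prove that, for every positive nondecreasing $u$ and every $x\ge0$,
\begin{equation}\label{scalar}
\sum_{i=1}^J\big(-\log u(i)-1\big)+\sum_{i=1}^J\lambda(i)u(i)\ge JF_{\rho_N}(x),
\end{equation}
where $\lambda(i)=\#\{i'\le J:i'\vee(J+1-i')=i\}+Jx\one_{\{i=J^*\}}$.

If $x\le1$, put $A(i)=1+x$ for all $i$. If $x>1$, put $A(i)=(2\rho_N-1+x)/\rho_N$ for $i\le J^*$, and $A(i)=2$ for $i>J^*$. In both cases
\[
\sum_i\log A(i)=JF_{\rho_N}(x),\qquad\sum_iA(i)=J(1+x)=\sum_i\lambda(i).
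\]
Moreover,
\[
\sum_{i'\le i}\lambda(i')=(2i-J)_+\le i\le\sum_{i'\le i}A(i')\quad(i<J^*),\qquad
\sum_{i'>i}\lambda(i')=2(J-i)\ge\sum_{i'>i}A(i')\quad(i\ge J^*).
\]
So every tail sum of $\lambda$ is at least the corresponding tail sum of $A$. Since $u$ is nondecreasing, summation by parts gives $\sum\lambda(i)u(i)\ge\sum A(i)u(i)$. Now \eqref{scalar} follows from $Au-\log u-1\ge\log A$.
\end{proof}

By Lemma \ref{lem:average} and \eqref{xj}, uniformly over $\cG_N$,
\begin{equation}\label{maxD}
\max_sD_s(\Omega)\ge(c_K-o(1))\,dn,\qquad c_K:=\frac1{2\sqrt K}\sum_{j=1}^{K-1}F_\rho\Big(\frac{K-1}{\pi^2j^2}\Big).
\end{equation}
The function $F_\rho(\omega^{-2})$ is monotone and integrable, so its Riemann sums converge. By \eqref{intF}, $c_K\to c(\eta)$ as $K\to\infty$.

Since $\|\Omega^{-1}\|\le K$, the divergence between the laws of $(X_m^{(s)})_m$ under $Q_N$ and under $P$ is $D_s(\Omega)+o(n)$, uniformly in $P$. We apply the data processing inequality, sum over the multipoles, and let $K\to\infty$. This completes (I).

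\subsection{Attainment at high multipoles}

To turn \eqref{maxD} into a test, we must control the likelihood simultaneously for all $\Omega$. Let $\mathcal M$ be the set of inverses of the symmetric block Toeplitz matrices $\Omega\ge I/K$ with $J\times J$ blocks of order $K-1$. Note that $I\in\mathcal M$. For $z=(z_1,\dots,z_d)$ with $z_m\in\R^p$, put
\[
\Xi(z)=\sup_{M\in\mathcal M}\Big|\sum_{m=1}^d\big(z_m^\top Mz_m-\tr M\big)\Big| .
\]

\begin{Lem}\label{lem:uniform}
There is $C_K$, depending only on $K$, such that for each fixed $d\ge3$ and standard Gaussian $z$,
\[
\Prob\big(\Xi(z)>C_K\,p\sqrt{d\log d}\big)\to0\qquad\text{as }J\to\infty .
\]
\end{Lem}

\begin{proof}
We combine the displacement rank of \cite{KKM}, the random separation argument of \cite{Du}, and Warren's theorem \cite[Theorem 3]{Wa}. The latter states that $\mathsf n\ge r$ real polynomials of degree at most $2$ in $r$ variables take at most $(8e\mathsf n/r)^r$ sign patterns in $\{-1,1\}^{\mathsf n}$.

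Let $\mathsf S$ be the lower block shift, and let $M=\Omega^{-1}\in\mathcal M$. The matrix $\mathsf S\Omega-\Omega\mathsf S$ vanishes outside one block row and one block column. Hence
\[
M-\mathsf SM\mathsf S^\top=M(\mathsf S\Omega-\Omega\mathsf S)M\mathsf S^\top+M(I-\mathsf S\mathsf S^\top)
\]
has rank at most $3K$. Write it as $E_1E_2^\top$ with $E_1,E_2\in\R^{p\times3K}$. Then $M=\sum_{i=0}^{J-1}\mathsf S^iE_1E_2^\top(\mathsf S^\top)^i$. So $\mathcal M$ lies in the image of a quadratic map in $r=6Kp$ variables.

Let $z'$ be an independent copy of $z$. For a fixed $M$, the sum in $\Xi(z')$ has variance at most $2dpK^2=o(p^2)$. The usual symmetrization therefore gives, for $v\ge p$ and large $J$,
\[
\Prob(\Xi(z)>2v)\le2\,\Prob\Big(2\sup_{M\in\mathcal M}\Big|\sum_m\xi_m^\top M\xi_m'\Big|>v\Big),
\]
where $\xi=(z+z')/\sqrt2$ and $\xi'=(z-z')/\sqrt2$ are independent and standard Gaussian.

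Condition on $\xi'$. Let $\mathcal V\subset\R^{dp}$ be the set of unit vectors obtained by normalizing the nonzero vectors $(M\xi_m')_m$, $M\in\mathcal M$. Suppose that $\mathcal V$ contains $H\ge e^r$ points at mutual distance at least $d^{-1/2}$. A uniform random hyperplane through the origin separates any two of them with probability at least $1/(\pi\sqrt d)$. By a union bound, there are $\mathsf n=\lceil2\pi\sqrt d\log H\rceil$ hyperplanes which contain none of the points and separate all pairs. Warren's theorem gives $H\le(8e\mathsf n/r)^r$. In terms of $y=r^{-1}\log H\ge1$, this reads $y\le\log(C\sqrt d\,y)$, whence $y\le C\log d$.

Thus $\mathcal V$ has a $d^{-1/2}$-net with at most $\exp(Cr\log d)$ points, where $C$ is absolute. By the Gaussian tail bound, with probability tending to one uniformly in $\xi'$,
\[
\sup_{v\in\mathcal V}|\langle\xi,v\rangle|\le d^{-1/2}\|\xi\|+C\sqrt{r\log d}\le C'\sqrt{r\log d}.
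\]
Finally, $\|(M\xi'_m)_m\|\le K\|\xi'\|\le2K\sqrt{dp}$ with probability tending to one. The product of the last two bounds gives the claim.
\end{proof}

Let $\ell\ge1$. Define the residuals $z_m^{(s)}=X_m^{(s)}-\nu_s\one_{\{m=1\}}$, and reject the null when
\begin{equation}\label{region}
\|z_1^{(s)}\|^2\le2p\quad\text{and}\quad\Xi(z^{(s)})\le2C_K\,p\sqrt{d\log d}\qquad\text{for all }s=0,\dots,K-1 .
\end{equation}
Under $Q_N$, the residuals are standard Gaussian vectors multiplied by a matrix $I+o(1)$. This changes $\Xi$ by $o_\Prob(p)$, so the power tends to one by Lemma \ref{lem:uniform}.

Now fix $P\in\cG_N$, and choose $s$ which attains the maximum in \eqref{maxD}. Compare the null density of $(X_m^{(s)})_m$ with the density under which $z=z^{(s)}$ is standard Gaussian. The logarithm of the second density over the first is
\[
\frac d2\log\det\Omega+\frac12\sum_mz_m^\top(\Omega^{-1}-I)z_m+z_1^\top\Omega^{-1}\nu_s+\frac12\nu_s^\top\Omega^{-1}\nu_s
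\ \ge\ D_s(\Omega)-\Xi(z)-K\|z_1\|\|\nu_s\| .
\]
For large $N$ we have $p\le2\sqrt K\,n$ and $\|\nu_s\|^2\le K\delta^2q\le\sqrt K\,dn$. On the event \eqref{region}, the right-hand side is therefore at least $D_s(\Omega)-C_K'n\sqrt{d\log d}$, with $C_K'$ depending only on $K$. By a change of measure, the level of the test over $\cG_N$ is at most
\[
\exp\Big\{-dn\Big(c_K-C_K'\sqrt{\tfrac{\log d}d}-o(1)\Big)\Big\}.
\]
Set $\eps_0=c(\eta)$ and, for $\ell\ge1$,
\[
\eps_\ell=\inf_{K\ge2}\Big\{|c(\eta)-c_K|+C_K'\sqrt{\tfrac{\log(2\ell+1)}{2\ell+1}}\Big\},
\]
so that $\eps_\ell\to0$. Run such a test, with independent auxiliary variables, at each multipole $\ell\ge1$ with $\theta_\ell>0$, and reject when all of them reject. The power still tends to one, and by independence the bounds on the levels multiply. This proves (III). \qed

\section{Proof of Theorem \ref{thm:trend}}\label{app:trend}

\paragraph{Integer exponents.} Let $\mu_t=\theta t^a$ with $a\in\mathbb N$. Put $\omega=N^{-a-2}$ and $y_t=\theta(\sin(\omega t)/\omega)^a$. Then $\|\mu-y\|=O(1)$, and $y$ is a trigonometric polynomial with frequencies $0,\omega,\dots,a\omega$ and coefficients $O(\omega^{-a})$. Take
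\[
\Sigma_{tt'}=\omega^{-2a}\sum_{j=0}^a\cos\big(j\omega(t-t')\big).
\]
Then $\|y\|_\Sigma=O(1)$. The matrix $\Sigma$ has rank at most $2a+1$, and its norm is polynomial in $N$. By \eqref{subadd} and \eqref{KL}, $D=O(\log N)$. With Lemma \ref{lem:stein}, this proves (II).

\paragraph{The upper bound in (I).} For a non-integer exponent $a$, we have
\[
\frac1{2\pi}\int_0^\infty\log(1+\omega^{-2a-2})\,d\omega=\frac1{2\sin\frac\pi{2a+2}} .
\]
We insert this and \eqref{dn}, with $\delta=\theta c_a$, into Lemma \ref{lem:construct}. Multipoles with an integer exponent, or with an exponent smaller than $\alpha^*$, contribute $o(N^\tau)$. Lemma \ref{lem:stein} gives the stated bound.

\paragraph{The lower bound in (I).} Choose $\ell\in\mathcal J$ with $\alpha_\ell=a=\alpha^*$. Use the filter \eqref{filter2} with a fixed integer $p>a+1/2$ and an integer scale $h_0\sim N^{1/(2a+2)}$, starting at $t=1$. Then $M\sim N$, $\|\psi\|^2\asymp1/h_0$ and $\|\nabla\psi\|=O(1/h_0)$.

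The only nonzero coordinate of $\E Y_t$ is $\theta h_0^{a-1}\sum_{i=0}^{h_0-1}\Phi((t+i)/h_0)$, where $\Phi$ is the $p$th forward difference of $u^a$ with unit step:
\[
\Phi(u)=a(a-1)\cdots(a-p+1)\int_{[0,1]^p}(u+v_1+\dots+v_p)^{a-p}\,dv .
\]
The function $\Phi$ is continuous on $[0,\infty)$ and is $O(u^{a-p})$ at infinity. It never vanishes, because $a$ is not an integer. Hence $\|\E Y_1\|\asymp h_0^a$ and $\sum_t\|\E Y_t\|^2=O(h_0^{2a+1})$, while $M\|\psi\|^2\asymp h_0^{2a+1}$.

By \eqref{energy}, with probability tending to one, $R_\ell\ge cN/h_0\sim cN^\tau$ for some $c>0$. This gives the bound on $S_N$, and Proposition \ref{prop:null} gives the bound on $\cE(\cG_N)$. \qed

\section{Proof of Theorem \ref{thm:full}}\label{app:full}

Stack the coefficients of the window into vectors $\beta(t)$ and $\mu_1=(\mu_{\ell;1})_{\ell\in\cL}$, on which the rotations $U\in SO(3)$ act orthogonally. Put $k=\lceil\eta N\rceil$. The orbit of $\mu_1$ is a compact submanifold of dimension $\mathfrak d$, and Haar measure induces its normalized volume. Hence
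\begin{equation}\label{haar}
\operatorname{Haar}\{U:\|U\mu_1-\mu_1\|\le\eps\}\asymp\eps^{\mathfrak d},\qquad0<\eps\le1 .
\end{equation}

\subsection{A stationary field containing the break}

Let $I_t$ be a stationary Markov chain on $\{0,\dots,N\}$. It moves from $i$ to $i+1$ for $1\le i<N$, from $N$ to $0$, and from $0$ to $0$ or $1$ with equal probabilities. Then $\Prob(I_1=1)=1/(N+2)$. Give each excursion from $0$ an independent Haar rotation, and let $U_t$ be the current rotation, taken to be the identity when $I_t=0$. To the stationary part $(\mu_{\ell;0}+a_\ell(t))_\ell$ of the alternative, add the independent process
\[
\xi(t)=\one_{\{I_t\ge k\}}U_t\mu_1 .
\]

The process $\xi$ is bounded, strictly stationary and strictly isotropic. From any state, the chain $(I_t,U_t)$ is at its rest state after $N$ steps with probability at least $2^{-N}$, so it mixes exponentially fast. A joint cumulant vanishes for two independent groups of variables. A joint cumulant of $\xi$ is therefore bounded by a constant times the mixing coefficient at the largest gap between its time arguments, and so it is summable. Cumulants and spectral densities add for independent processes. After moving $\E\xi$ into the mean, we obtain a law $P\in\cP_N$.

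Let $Q_N^U$ be the alternative with $\mu_1$ replaced by $U\mu_1$. Restricting to the event $\{I_1=1\}$ gives
\[
P\ge\frac1{N+2}\int Q_N^U\,dU .
\]
If $\|U\mu_1-\mu_1\|\le N^{-1/2}$, the Mahalanobis distance between the means of $Q_N$ and $Q_N^U$ is bounded. Then $\E_{Q_N^U}[(dQ_N/dQ_N^U)^2]\le C$. By the Cauchy--Schwarz inequality, a test of power at least $\pi_0$ has $\E_{Q^U_N}\varphi\ge\pi_0^2/C$. By \eqref{haar}, $\E_P\varphi\ge cN^{-1-\mathfrak d/2}$.

\subsection{A test attaining the bound}

We combine a comparison across time, in the spirit of \cite{An}, with a rotation argument, in the spirit of \cite{La}. Let $p=\lfloor(1-\rho)N/3\rfloor$ and
\[
Y_t=\frac1p\sum_{j=0}^{p-1}\big(\beta(t+j)-\beta(t-1-j)\big).
\]
Call $t$ a \emph{peak} if $\|Y_t\|>\|Y_{t'}\|$ whenever $0<|t-t'|\le p$. Reject if there is a peak $t$ with $|t-k|\le C_1$ and $\|Y_t-\mu_1\|\le\eps_N:=C_2N^{-1/2}$. For large $N$, this depends only on the data.

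Under $H_0$, the process $(Y_t)$ is strictly stationary, and its law is invariant under rotations. At most one of $p$ consecutive times is a peak, so a given time is a peak with probability at most $1/p$. Being a peak is a rotation invariant event. Hence
\[
P\big(t\text{ is a peak},\ \|Y_t-\mu_1\|\le\eps_N\big)\le\frac1p\,\sup_y\operatorname{Haar}\{U:\|Uy-\mu_1\|\le\eps_N\}.
\]
Any two rotations $U,U_0$ in the last set satisfy $\|UU_0^{-1}\mu_1-\mu_1\|\le2\eps_N$. By \eqref{haar}, the level is $O(N^{-1-\mathfrak d/2})$.

Under $Q_N$, we have $Y_t=(1-u_t)\mu_1+e_t$, where $u_t=\min(|t-k|/p,1)$ and $e_t$ is the filtered noise. Here $\|e_k\|=O_\Prob(N^{-1/2})$. The vector $p(e_t-e_k)$ is a combination of three partial sums of the noise, each with $|t-k|$ terms and with one endpoint that does not depend on $t$. By stationarity and the ergodic theorem, we can choose $C_1$ independent of $N$ such that, with probability as close to one as we wish,
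\[
\|e_t-e_k\|\le\frac{\|\mu_1\|\,|t-k|}{4p}\le\frac{u_t\|\mu_1\|}2\qquad\text{for all }C_1<|t-k|\le2p .
\]
On this event, and when $\|e_k\|<\|\mu_1\|/4$, the identity $Y_t=(1-u_t)Y_k+u_te_k+(e_t-e_k)$ gives
\[
\|Y_t\|\le\|Y_k\|-u_t\big(\|Y_k\|-\|e_k\|-\|\mu_1\|/2\big)<\|Y_k\|
\]
for these $t$. So the almost surely unique maximizer of $\|Y_t\|$ over $|t-k|\le C_1$ is a peak. Since $\max_{|t-k|\le C_1}\|Y_t-\mu_1\|=O_\Prob(N^{-1/2})$, a large $C_2$ makes the power at least $\pi_0$ for all large $N$. \qed

\begin{thebibliography}{99}

\bibitem{AFI} I.~Abou Faycal, J.~Fahs and I.~Issa. The generalized Chernoff--Stein lemma, applications and examples. arXiv:2501.12066, 2025.

\bibitem{An} D.~W.~K. Andrews. End-of-sample instability tests. \emph{Econometrica}, 71, 2003.

\bibitem{BHKS} I.~Berkes, L.~Horv\'ath, P.~Kokoszka and Q.-M. Shao. On discriminating between long-range dependence and changes in mean. \emph{Annals of Statistics}, 34, 2006.

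\bibitem{BM} M.~Bertanha and M.~J. Moreira. Impossible inference in econometrics: theory and applications. \emph{Journal of Econometrics}, 218, 2020.

\bibitem{CMV} A.~Caponera, D.~Marinucci and A.~Vidotto. Multi-scale CUSUM tests for time dependent spherical random fields. arXiv:2305.01392.

\bibitem{Du} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6, 1978.

\bibitem{EMPW} F.~Enikeeva, A.~Munk, M.~Pohlmann and F.~Werner. Bump detection in the presence of dependency: does it ease or does it load? \emph{Bernoulli}, 26, 2020.

\bibitem{KKM} T.~Kailath, S.-Y. Kung and M.~Morf. Displacement ranks of matrices and linear equations. \emph{Journal of Mathematical Analysis and Applications}, 68, 1979.

\bibitem{KSN} H.~Keshavarz, C.~Scott and X.~Nguyen. Optimal change point detection in Gaussian processes. arXiv:1506.01338.

\bibitem{La} {\O}.~Langsrud. Rotation tests. \emph{Statistics and Computing}, 15, 2005.

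\bibitem{MP} D.~Marinucci and G.~Peccati. \emph{Random Fields on the Sphere}. Cambridge University Press, 2011.

\bibitem{Mu} U.~K. M\"uller. Size and power of tests of stationarity in highly autocorrelated time series. \emph{Journal of Econometrics}, 128, 2005.

\bibitem{MW} U.~K. M\"uller and M.~W. Watson. Testing models of low-frequency variability. \emph{Econometrica}, 76, 2008.

\bibitem{PP18} B.~M. P\"otscher and D.~Preinerstorfer. Controlling the size of autocorrelation robust tests. \emph{Journal of Econometrics}, 207, 2018.

\bibitem{PP19} B.~M. P\"otscher and D.~Preinerstorfer. Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. \emph{Electronic Journal of Statistics}, 13, 2019.

\bibitem{RRRF} G.~Romano, G.~Rigaill, V.~Runge and P.~Fearnhead. Detecting abrupt changes in the presence of local fluctuations and autocorrelated noise. arXiv:2005.01379.

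\bibitem{SL} S.~Shi-Jun and B.~Li. Scalable changepoint detection for large spatiotemporal data on the sphere. arXiv:2602.12435, 2026.

\bibitem{SCB} F.~Spoto, A.~Caponera and P.~Brutti. Change point detection for functional autoregressive processes on the sphere. arXiv:2512.03255, 2025.

\bibitem{Wa} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133, 1968.

\end{thebibliography}

\end{document}
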